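# Many Helpers, About M Streams: High-SNR Limits of Stored-Video Delivery over Regular Fading with Local Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helper stations that store the same videos have all the data needed to act as one large antenna array. We ask whether they can do so when each knows only its own channels. The network has $N$ helpers with $M$ antennas each and $K$ single-antenna users. It is fully connected, and the fading is *regular*: its divergence from i.i.d. Rayleigh fading is bounded per channel use. This allows slow Gauss–Markov fading but excludes exactly constant blocks. Every helper knows all messages and, noncausally, its outgoing channels. All nodes may also share protocol information at rate $o(\log P)$, where $P$ is the transmit power. We prove two high-SNR converses that hold for arbitrary codes. If each user knows only its incoming channels, the sum degrees of freedom (DoF) are at most $M+2\sqrt{2M}+3$, for every $N$ and $K$. Under i.i.d. Rayleigh fading, one zero-forcing helper achieves $\min\{M,K\}$, while helpers with global channel knowledge achieve $\min\{NM,K\}$. For that fading, the converse determines the whole DoF region within a factor $1+O(M^{-1/2})$. If instead every user knows every channel, the sum DoF are $O(\sqrt{MK\log(2+K/M)})$. We do not know whether this second bound is tight.

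## I. Introduction

Stored video is available before anyone requests it, so copies can be placed at many helper stations. Bethanabhotla, Caire and Neely [1] built their WiFlix architecture on this fact. Users pull chunks from nearby helpers and announce their request-queue lengths. Each helper then selects users and zero-forces to them, using only the channels that leave its own antennas.

That policy is near-optimal relative to a prescribed physical layer, which treats signals from other helpers as noise. The choice appears wasteful. The helpers hold identical data, so they could transmit jointly without exchanging any payload. With global channel state information (CSI), $N$ helpers with $M$ antennas each would carry $NM$ interference-free streams.

This paper asks whether some code can recover that gain while CSI stays local. For regular fading at high SNR, we prove that none can. When every node knows only its own links, the entire network has little more multiplexing gain than one helper.

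### A. Motivation and related work

Shared data with local CSI is also the setting of distributed multicell precoding [2] and of cell-free massive MIMO with local processing [3], [4]. Those works design and optimize linear precoders. They do not bound what arbitrary codes can do.

There are good reasons not to assume that simple precoders are optimal. With global CSI, interference alignment gives $K/2$ DoF in the $K$-user interference channel [5]. With local CSI at the transmitters, Lee, Tandon and Heath [6] obtain nearly 2 DoF from many single-antenna transmitters and two receivers that know their effective channels. Alignment even survives uncertainty among finitely many channel states [7].

The closest converse is the aligned-images bound of Davoodi and Jafar [8]. It shows that the DoF collapse when the transmitters, taken together, know the channels only to finite precision. For distributed CSI, one can likewise bound the DoF by pooling the transmitters' knowledge [9]. In our problem every coefficient is known exactly to some helper, so pooling gives only the trivial bound $\min\{NM,K\}$. The limits on cooperation in [10] arise from channel estimation and out-of-cluster interference. Here estimation is free and all helpers cooperate. To our knowledge, no earlier converse for arbitrary codes shows that locality alone prevents linear scaling when all messages are shared.

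As in [8], our proofs bound the probability that different inputs produce the same output. Conditionally independent copies are a standard device in entropy inequalities [11]. The minimization over quantization levels is modeled on polymatroid rank formulas [12]. We also use Shearer's inequality [13] and the Donsker–Varadhan change of measure.

### B. Contributions

All results concern high SNR in a fixed, fully connected network with regular fading and protocol information of rate $o(\log P)$.

- When helpers and users know only their own links, we bound the sum DoF by $M+2\sqrt{2M}+3$ (Theorem 1). The bound does not depend on $N$ or $K$, and it covers nonlinear codes of any length. For $M=1$ it improves to 4. It applies in particular to interference and X networks with such local knowledge.
- Under the same knowledge and i.i.d. Rayleigh fading, we determine the DoF region within a factor $1+O(M^{-1/2})$ (Corollary 1). One helper serving the $M$ longest queues solves the max-weight problem over all codes within this factor.
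- When the users know all channels, we bound the sum DoF by $O(\sqrt{MK\log(2+K/M)})$ (Theorem 2). The DoF per user still vanish as $K/M\to\infty$, however many helpers are deployed.

## II. System Model

In channel use $t\in\{1,\dots,n\}$, user $u$ receives
$$Y_u(t)=\sum_{h=1}^N G_{hu}(t)^{\mathsf T}X_h(t)+Z_u(t).$$
Here $G_{hu}(t),X_h(t)\in\mathbb C^M$, and the noise is i.i.d. $\mathcal{CN}(0,1)$. Each helper satisfies $\sum_t\mathbb E\|X_h(t)\|^2\le nP$, with $P\ge4$.

The video bits requested by user $u$ form a uniform message $W_u$ of rate $R_u$. Write $W=(W_1,\dots,W_K)$. The messages, the fading and the noise are mutually independent.

Let $G$ denote all channel coefficients in the block. Let $G_h$ denote those leaving helper $h$, and $G^u$ those entering user $u$. Logarithms are base 2 unless written $\ln$.

### A. Time-scales

Let $\nu$ be the law under which all coefficients are i.i.d. $\mathcal{CN}(0,1)$. The fading is **regular** if there is a constant $\kappa$, independent of $n$ and $P$, such that
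$$D(\mathsf P_G\,\|\,\nu)\le\kappa n. \tag{1}$$

Condition (1) holds for Rayleigh fading with deterministic, possibly time-varying pathlosses bounded away from zero and infinity. More generally, it holds for proper Gaussian fading with bounded mean entries and covariance eigenvalues in a fixed compact subinterval of $(0,\infty)$. This includes Rician components, nonsingular antenna correlation, and Gauss–Markov fading with any correlation coefficient of modulus below one.

Condition (1) excludes absent links. It also excludes channels that stay *exactly* constant over several symbols, as in the block-fading model of [1].

### B. Channel Knowledge and Protocol Information

All nodes observe a variable $\Pi$ with at most $2^{n\beta}$ values, where $\beta=o(\log P)$. It may depend arbitrarily on the messages, the fading and the noise. It can therefore carry quantized queue lengths, quality choices, acknowledgments and scheduling decisions.

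The whole codeword of helper $h$ is an arbitrary function
$$X_h=f_h(W,G_h,\Pi). \tag{2}$$

We consider two kinds of users:

- A **local receiver** decodes from $(Y_u,G^u,\Pi)$.
- An **informed receiver** decodes from $(Y_u,G,\Pi)$.

**Remark 1.** Downlink pilots, CSI sent to users over the air, and downloads split among helpers are all special cases of (2). Randomized encoders add no DoF, because their seeds can be fixed at the cost of a constant factor in power and error probability.

## III. Problem Formulation and Reduction to Entropies

Let $C_\Sigma(P)$ be the supremum of the sum rates achievable with error probability $\epsilon_n\to0$. The sum DoF are $\limsup_{P\to\infty}C_\Sigma(P)/\log P$. The DoF region is the closure of the set of vectors $(d_u)$ for which rates $d_u\log P-o(\log P)$ are achievable.

Throughout, $C$ denotes constants that depend only on $N,K,M,\kappa$. Put $\eta=n(1+\beta+\log\log P)$, and write $A\lesssim B$ for $A\le B+C\eta$.

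A **label** is a random variable with at most $2^{C\eta}$ values. It may be defined on an extension of the probability space and may depend on everything else. Inserting or removing a label in an entropy or a mutual information changes it by at most $C\eta$. We use this fact without further mention.

### A. Quantization

For a complex vector $z$ and an integer $a\ge0$, let $[z]_a$ be $z/2^a$ with all real and imaginary parts rounded down. Put $L=\lceil\frac12\log P\rceil$.

A **profile** is a random sequence $a\in\{0,\dots,L\}^n$, and is thus a label. For a sequence $z$, write
$$[z]_a=([z(t)]_{a(t)})_{t\le n},\qquad |a|=2\,\mathbb E\sum_t a(t).$$
The constant profile $L$ has $|L|=n\log P+O(n)$. Define the discrete inputs and outputs
$$x_h=[X_h]_0,\qquad x=(x_1,\dots,x_N),\qquad y_u(t)=\Big[\sum_hG_{hu}(t)^{\mathsf T}x_h(t)\Big]_0 .$$

Let $G(t)$ be the $K\times NM$ channel matrix. Let $\gamma(t)$ be the least integer that is at least $1+\|G(t)\|_F$ and at least $1/\sigma_{\min}(A)$ for every square submatrix $A$ of $G(t)$.

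Under $\nu$, each $\sigma_{\min}(A)^2$ is exponentially distributed [14], so $\mathbb E_\nu\gamma(t)<\infty$. Recall the change-of-measure inequality
$$\mathbb E_{\mathsf P}\log F\le D(\mathsf P\|\mathsf R)+\log\mathbb E_{\mathsf R}F. \tag{3}$$
Applying it to $F=\prod_t\gamma(t)$ and to $F=\prod_te^{\|G(t)\|_F^2/2}$, we obtain from (1)
$$\sum_t\mathbb E\log\gamma(t)\le Cn,\qquad \sum_t\mathbb E\|G(t)\|_F^2\le Cn. \tag{4}$$

**Lemma 1.**

(i) For profiles $a\le b$ and a sequence $z$ in $\mathbb C^m$, we have $H([z]_a\mid[z]_b)\lesssim m|b-a|$.

(ii) Let $V$ be a sequence of Gaussian-integer vectors of dimension $m\le C$, and let $\hat V$ be a function of $T$. If $\sum_t\mathbb E\log(1+\|V(t)-\hat V(t)\|)\le Cn$, then $H(V\mid T)\lesssim0$.

(iii) For every profile $s$, the entropies $H([x]_L)$, $H([y_u]_L)$ and $H([y_u]_s\mid[x]_s,G^u)$ are all $\lesssim0$.

*Proof.* For (i), a cube of side $2^{b(t)}$ contains $4^{m(b(t)-a(t))}$ cubes of side $2^{a(t)}$. For (ii), round $\hat V$ and encode each residual $z$ with a distribution proportional to $(1+\|z\|)^{-2m-1}$. Part (iii) follows from (ii), (4) and the power constraint. ∎

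For a set $V$ of channel coefficients, write $D(V\mid T)=\mathbb E\,D(\mathsf P_{V|T}\|\nu)$. Then
$$D(V\mid T,T')=D(V\mid T)+I(V;T'\mid T).$$

**Lemma 2.** Let $\Lambda$ be a label that contains $\Pi$, and let $J=(W,\Lambda)$.

(i) $I(G;J)\lesssim0$ and $D(G\mid J)\lesssim0$.

(ii) $I(G_B;G_{B^c}\mid J)\lesssim0$ for every set $B$ of helpers.

(iii) $\sum_uI(V;G^u\mid J)\lesssim H(V\mid J)$ for every discrete $V$.

(iv) Let $O_u=G^u$ for local receivers and $O_u=G$ for informed receivers. Then
$$(1-\epsilon_n)nR_u\lesssim I(W_u;y_u\mid O_u,W_{<u},\Lambda).$$

*Proof.* Part (i) follows from (1) and the independence of $G$ and $W$. Since $\nu$ is a product law, the quantity in (ii) is at most $D(G\mid J)$. For the same reason,
$$\sum_uI(V;G^u\mid J)\le\sum_uD(G^u\mid V,J)\le D(G\mid V,J)\lesssim H(V\mid J).$$

For (iv), Fano's inequality gives
$$(1-\epsilon_n)nR_u\lesssim I(W_u;y_u,Y_u\mid O_u,W_{<u},\Lambda).$$
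Given $y_u$, the further contribution of $Y_u$ is at most
$$I(J,G;Y_u-y_u)=h(Y_u-y_u)-h(Z_u\mid J,G).$$
By (4), $\mathbb E\|Y_u-y_u\|^2\le Cn$, so the first differential entropy is at most $Cn$. The second is at least $h(Z_u)-H(\Lambda)$. ∎

### B. The Price of a Collision

**Lemma 3.** Let $\mathsf P$ be the law of a collection of variables. Suppose the collection includes $T$ and a sequence $\xi$ of positive integers with $\sum_t\mathbb E\log\xi(t)\le Cn$. Let $\mathcal E$ be an event with $\mathsf P(\mathcal E)=1$. Suppose that another law $\mathsf R$ and a function $\varphi\ge0$ satisfy, for every fixed sequence $(\xi_t)$,
$$\mathsf R\big(\mathcal E,\ \xi(t)=\xi_t\ \forall t\ \big|\ T\big)\le2^{-\varphi(T)}\prod_tC\xi_t^{\,C}.$$
Then $D(\mathsf P\|\mathsf R)\gtrsim\mathbb E_{\mathsf P}\varphi(T)$.

*Proof.* Apply (3) to $F=2^{\varphi(T)}1_{\mathcal E}\prod_t\xi(t)^{-C-2}$, which has $\mathbb E_{\mathsf R}F\le(2C)^n$. ∎

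## IV. Performance Limits

**Theorem 1.** Assume regular fading (1), encoders (2) and local receivers. For all $N$ and $K$,
$$C_\Sigma(P)\le B_M\log P+C(1+\beta+\log\log P),$$
where $B_1=4$ and $B_M=M+2\sqrt{2M}+3$ for $M\ge2$. In particular, the sum DoF are at most $B_M$.

*Proof.* See Appendix A. ∎

The idea is as follows. Once the messages are fixed, a helper's signal is random through its channels, most of which a given user does not know. At signal levels where this randomness has little entropy, the signals are almost independent of the channels, and the users cannot be separated. At levels where it has much entropy, it fills a user's signal space, except to the extent that it carries information about that user's channel.

Summed over all helpers, this information could be as large as $NM\log P$ per channel use. The main step selects a part of the signals that has entropy only $(M+O(\sqrt M))\log P$ per channel use and already fills those levels. Because CSI is local, the remaining parts cannot cancel it.

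**Theorem 2.** Assume regular fading (1), encoders (2) and informed receivers. Let $\mu=\max\{2,\ln(K/M)\}$. For all $N$,
$$C_\Sigma(P)\le\big(2\sqrt{\mu MK}+1\big)\log P+C(1+\beta+\log\log P).$$

*Proof.* See Appendix B. ∎

**Remark 2.** The constants $C$ depend on the network, so the theorems do not exclude array gain or spatial reuse at a fixed SNR. We do not determine the exact DoF with local receivers, and we do not treat exact block fading. For informed receivers we have no scheme that matches Theorem 2, and the true order may be $M$ there too.

## V. Transmission Scheduling with Massive MU-MIMO Helpers

Let $\mathcal P=\{d\in[0,1]^K:\sum_ud_u\le M\}$.

**Corollary 1.** Assume i.i.d. Rayleigh fading with fixed positive pathlosses, encoders (2) and local receivers. Then the DoF region $\mathcal D$ satisfies
$$\mathcal P\subseteq\mathcal D\subseteq\frac{B_M}{M}\,\mathcal P .$$
For any queue lengths $Q_u\ge0$, let one helper zero-force to the $\min\{M,K\}$ users with the longest queues while the other helpers are silent. This achieves at least the fraction $M/B_M$ of $\max_{d\in\mathcal D}\sum_uQ_ud_u$.

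*Proof.* Lemmas 1 and 2(iv) give $d_u\le1$. With Theorem 1, this proves the second inclusion.

For the first inclusion, fix one helper, a set of at most $M$ users, and $\varepsilon>0$. Whenever the channel matrix to these users has smallest singular value at least $\varepsilon$, apply its pseudo-inverse to independent Gaussian symbols of power $\varepsilon^2P/M$. Otherwise send zero. This meets the power constraint.

Let $\pi_\varepsilon$ be the probability of transmitting. Each selected user achieves the rate $\pi_\varepsilon\log(1+\varepsilon^2P/M)-1$, where one bit pays for not knowing whether the helper transmitted. Since $\pi_\varepsilon\to1$ as $\varepsilon\to0$, every vertex of $\mathcal P$ lies in $\mathcal D$. Time sharing gives the rest of $\mathcal P$. Finally, the longest queues maximize the weighted sum over $\mathcal P$. ∎

With global CSI at the helpers, the same inversion across all antennas gives $\min\{NM,K\}$ DoF.

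For example, take the dimensions simulated in [1], namely $M=40$, $N=5$ and about 500 users, under the assumptions of Corollary 1. Global CSI gives 200 DoF. With local CSI, the sum DoF lie between 40 and 58.75, by (15) below with $q=4$. Adding helpers or users does not change this upper bound.

## Appendix A: Proof of Theorem 1

Put $q=\lceil\sqrt{M/2}\,\rceil$ and $c=2q-1$. The argument works for any fixed integer $q\ge1$, with constants that then depend on $q$.

### A. Selecting the Signal Levels

Set $a_0=0$. For $h=1,\dots,N$ in turn, choose a profile $a_h\ge a_{h-1}$ that comes within one bit of the infimum of
$$\Phi_h(a)=H([x_{\le h}]_a\mid W)+c|a|.$$
The infimum is over all profiles $a\ge a_{h-1}$ on all extensions of the probability space. Define
$$\Lambda=(\Pi,a_1,\dots,a_N),\qquad J=(W,\Lambda),\qquad a=a_N,$$
$$\bar x=[x]_a,\qquad \tilde x_h=[x_h]_{a_{h-1}},\qquad \tilde x=(\tilde x_1,\dots,\tilde x_N).$$

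Both $x_h$ and $\tilde x_h$ are functions of $(J,G_h)$, and $\bar x$ is a function of $(J,\tilde x)$. Also put
$$S_h=\big(J,\ [x_{\le h}]_{a_h},\ \tilde x_{>h}\big).$$
Then $S_N=(J,\bar x)$ and $S_0=(J,\tilde x)$. Moreover, $S_{h-1}$ carries the same information as $(S_h,[x_{\le h}]_{a_{h-1}})$.

**Lemma 4.** Every profile $s$ with $a_{h-1}\le s\le a_h$ satisfies
$$H([x_{\le h}]_s\mid S_h)\gtrsim c\,|a_h-s|. \tag{5}$$
Furthermore,
$$H(\bar x\mid J)\lesssim c\,|L-a|,\qquad H(\tilde x\mid J)\lesssim c\,|L|+M|a|. \tag{6}$$

*Proof.* Since $\Phi_h(s)\ge\Phi_h(a_h)-1$, we have
$$H([x_{\le h}]_s\mid[x_{\le h}]_{a_h},W)\ge c|a_h-s|-1.$$
By Lemma 2(ii), conditioning further on $\Lambda$ and $\tilde x_{>h}$ costs at most $C\eta$. This proves (5).

Comparing $a_N$ with the constant profile $L$ gives $\Phi_N(a_N)\lesssim c|L|$, which is the first bound in (6).

For the second bound, set $\Phi_0(a)=c|a|$. Lemma 2(ii) gives the first inequality below. The second holds because $a_h$ is admissible in the preceding minimization:
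$$\Phi_h(a_h)\gtrsim\Phi_{h-1}(a_h)+H([x_h]_{a_h}\mid W)\gtrsim\Phi_{h-1}(a_{h-1})+H([x_h]_{a_h}\mid W).$$
Summing over $h$ yields $\sum_hH([x_h]_{a_h}\mid W)\lesssim c|L|$. By Lemma 1(i), refining $[x_h]_{a_h}$ to $\tilde x_h$ costs $\lesssim M|a_h-a_{h-1}|$. These costs sum to $M|a|$. ∎

### B. The Fine Levels

**Lemma 5.** For every user $u$,
$$H(y_u\mid\bar x,G^u,J)\gtrsim|a|-\Big(1+\frac1q\Big)I(\tilde x;G^u\mid J)+I(\bar x;G^u\mid J).$$

*Proof.* Write $g=G^u$, $g_h=G_{hu}$, $y=y_u$ and $S=(J,\bar x)$. Given $(S,g,y)$, draw $q+1$ independent copies of $G$ from its conditional law. Let $x^{(0)},\dots,x^{(q)}$ be the resulting inputs. Each copy has the original joint law with $J$, and all copies share $S$, $g$ and $y$.

Let $\mathbf x$ and $\tilde{\mathbf x}$ collect the copies of $x$ and $\tilde x$. Define
$$\tau=(q+1)H(\tilde x\mid S)-H(\tilde{\mathbf x}\mid S).$$

*Step 1: a reference law.* Let $\mathsf P$ be the law of $(S,g,\mathbf x)$. Define $\mathsf R$ in three stages:

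1. Draw $T=(S,\tilde{\mathbf x})$ from its true law.
2. Draw $g$ independently from $\nu$.
3. Independently for each $h$ and $j$, draw $x_h^{(j)}$ from the conditional law of $x_h$ given $(\tilde x_h,g_h,J)$, evaluated at $(\tilde x_h^{(j)},g_h,J)$. Use a version supported on the cell specified by $\tilde x_h^{(j)}$.

Expanding the divergence gives
$$D(\mathsf P\|\mathsf R)=D(g\mid S)+H(\tilde{\mathbf x}\mid S)-H(\mathbf x\mid S,g)+(q+1)\sum_hH(x_h\mid\tilde x_h,g_h,J).$$
Since $y$ is a function of $(x,g)$,
$$H(\mathbf x\mid S,g)=(q+1)\big[H(\tilde x\mid S,g)+H(x\mid\tilde x,g,J)\big]-qH(y\mid S,g).$$
Let $G_{-h}$ denote the channels of all helpers other than $h$. By the chain rule and Lemma 2(ii),
$$H(x\mid\tilde x,g,J)\ge\sum_hH(x_h\mid\tilde x_h,g_h,G_{-h},J)\gtrsim\sum_hH(x_h\mid\tilde x_h,g_h,J).$$
Lemma 2(i) gives $D(g\mid S)\lesssim I(\bar x;g\mid J)$. Combining these relations,
$$D(\mathsf P\|\mathsf R)\lesssim qH(y\mid S,g)+(q+1)I(\tilde x;g\mid S)+I(\bar x;g\mid J)-\tau. \tag{7}$$

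*Step 2: the collision probability under $\mathsf R$.* We suppress $t$ where possible. Put $\hat x_h=2^{a_{h-1}}\tilde x_h$. Let $\Delta_h$ and $A_h$ be the $M\times q$ matrices whose $j$th columns are $x_h^{(j)}-x_h^{(0)}$ and $\hat x_h^{(j)}-\hat x_h^{(0)}$, respectively. Then $A_h$ is a function of $T$, and $\|\Delta_h-A_h\|\le C2^{a_{h-1}}$.

Let $A_{\le h}$ be the vertical stack of $A_1,\dots,A_h$. Define
$$\Gamma_h=A_{\le h}^{\mathsf H}A_{\le h},\qquad \Gamma_0=0,\qquad \ell_h(b)=\log\det(4^bI_q+\Gamma_h).$$

Let $\mathcal E$ be the event that, at every $t$, every entry of $\sum_hg_h^{\mathsf T}\Delta_h$ has modulus at most 2. The copies have the same output, so $\mathsf P(\mathcal E)=1$. Put $\xi(t)=\lceil1+\|g(t)\|\rceil\le\gamma(t)$, and fix a possible value $(\xi_t)$ of this sequence.

Under $\mathsf R$, condition on $T$ and reveal $(g_h,x_h^{(0)},\dots,x_h^{(q)})$ in the order $h=N,\dots,1$. Before step $h$, the row vector $v=\sum_{i>h}g_i^{\mathsf T}\Delta_i$ is known, and $g_h$ still has law $\nu$.

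The profiles increase with $h$. Hence, on $\mathcal E\cap\{\xi(t)=\xi_t\ \forall t\}$,
$$\Big\|g_h^{\mathsf T}A_h+v+\sum_{i<h}g_i^{\mathsf T}A_i\Big\|\le C\xi_t2^{a_{h-1}}.$$
Let $E=(4^{a_{h-1}}I_q+\Gamma_{h-1})^{-1/2}$. Both $2^{a_{h-1}}E$ and $A_{\le h-1}E$ have operator norm at most one. It follows that
$$\|(g_h^{\mathsf T}A_h+v)E\|\le C\xi_t. \tag{8}$$
Condition (8) involves only $g_h$ and quantities already revealed.

For a standard complex Gaussian vector $z$, a matrix $B$ with $q$ columns, a row vector $w$ and $r\ge1$,
$$\Pr(\|z^{\mathsf T}B+w\|\le r)\le e\,\mathbb E\,e^{-\|z^{\mathsf T}B+w\|^2/r^2}\le\frac{e\,r^{2q}}{\det(I_q+B^{\mathsf H}B)}. \tag{9}$$
For $B=A_hE$, the logarithm of this determinant is $\ell_h(a_{h-1})-\ell_{h-1}(a_{h-1})$.

The vectors $g_h(t)$ are independent over $t$. We may therefore multiply the bounds (9) over $t$, and then over the successive steps $h$. Lemma 3 gives
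$$D(\mathsf P\|\mathsf R)\gtrsim\mathbb E\sum_t\sum_h\big[\ell_h(a_{h-1})-\ell_{h-1}(a_{h-1})\big].$$
Since $\ell_0(a_0)=0$ and $\ell_N(a_N)\ge2qa_N$, telescoping yields
$$D(\mathsf P\|\mathsf R)\gtrsim q|a|-\mathbb E\sum_t\sum_h\big[\ell_h(a_h)-\ell_h(a_{h-1})\big]. \tag{10}$$

*Step 3: the last term in (10) is paid for by $\tau$.* For $1\le j\le q$, let $\delta_{hj}$ be the distance from column $j$ of $A_{\le h}$ to the span of its other columns. Equivalently, it is the distance from $\hat x_{\le h}^{(j)}$ to the affine span of the other $q$ points $\hat x_{\le h}^{(i)}$. Let $s_{hj}$ be $\lceil\log\delta_{hj}\rceil$ clipped to $[a_{h-1},a_h]$, with $\log 0=-\infty$. As $t$ varies, this defines a profile.

For $\lambda>0$,
$$\frac{1}{[(\lambda I_q+\Gamma_h)^{-1}]_{jj}}=\min_{w:\,w_j=1}w^{\mathsf H}(\lambda I_q+\Gamma_h)w\ge\lambda+\delta_{hj}^2.$$
The derivative of $\ln\det(\lambda I_q+\Gamma_h)$ is the trace of the inverse. Integrating it from $4^{a_{h-1}}$ to $4^{a_h}$ gives
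$$\ell_h(a_h)-\ell_h(a_{h-1})\le\sum_{j=1}^q\log\frac{4^{a_h}+\delta_{hj}^2}{4^{a_{h-1}}+\delta_{hj}^2}\le\sum_{j=1}^q\big[2(a_h-s_{hj})+3\big]. \tag{11}$$

Now fix $j$ and drop the superscript on that copy. Let $V=(\tilde x^{(i)})_{i\ne j}$. The chain rule along $S_N,\dots,S_0$ gives
$$\tau\ge I(\tilde x;V\mid S)=\sum_hI([x_{\le h}]_{a_{h-1}};V\mid S_h)\gtrsim\sum_hI([x_{\le h}]_{s_{hj}};V\mid S_h).$$

Consider a time with $s_{hj}<a_h$. The vector $x_{\le h}$ then lies within distance $C2^{s_{hj}}$ of an affine subspace of complex dimension at most $q-1$, determined by $(V,J)$. It also lies in a cube of side $2^{a_h}$, determined by $S_h$. This leaves at most $C4^{(q-1)(a_h-s_{hj})}$ possible cells of side $2^{s_{hj}}$. At times with $s_{hj}=a_h$ the cell is already known. Therefore
$$H([x_{\le h}]_{s_{hj}}\mid S_h,V)\lesssim(q-1)|a_h-s_{hj}|.$$

Copy $j$ together with $s_{hj}$ is an extension of the original probability space, so (5) applies. Since $c-(q-1)=q$, we obtain $\tau\gtrsim q\sum_h|a_h-s_{hj}|$. Averaging over $j$ gives
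$$\tau\gtrsim\sum_{j=1}^q\sum_h|a_h-s_{hj}|. \tag{12}$$

By (10)–(12), $D(\mathsf P\|\mathsf R)+\tau\gtrsim q|a|$. Insert this into (7) and divide by $q$. The lemma follows from the identity $I(\tilde x;g\mid S)=I(\tilde x;g\mid J)-I(\bar x;g\mid J)$. ∎

### C. The Coarse Levels

Let $\bar y_u=[y_u]_a$ and $T_u=(W_{\le u},\Lambda)$. For $0\le u\le K$, define
$$\rho_u=\inf_{s\ge a}\big\{H([x]_s\mid T_u)+|s-a|\big\},$$
again over profiles on all extensions. Then $\rho_K\ge0$, and taking $s=L$ gives $\rho_0\lesssim|L-a|$.

The next lemma is a form of the aligned-images argument [8] that allows the input to depend on the channel.

**Lemma 6.** For every user $u$,
$$I(W_u;\bar y_u\mid G^u,T_{u-1})\lesssim\rho_{u-1}-\rho_u+2I(\bar x;G^u\mid J).$$

*Proof.* Write $g=G^u$. To describe $\bar y_u$, describe $[x]_s$, then $[y_u]_s$, then the remaining digits. Lemma 1 gives $H(\bar y_u\mid g,T_{u-1})\lesssim\rho_{u-1}$.

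It remains to bound $H(\bar y_u\mid g,T_u)$ from below. Let $\bar x'$ be a conditionally independent copy of $\bar x$ given $(\bar y_u,g,T_u)$. Then
$$\begin{aligned}H(\bar y_u\mid g,T_u)&\ge I(\bar x;\bar x'\mid g,T_u)\\&=I(\bar x;\bar x'\mid T_u)+I(\bar x,\bar x';g\mid T_u)-2I(\bar x;g\mid T_u).\end{aligned} \tag{13}$$
Define the profile
$$s(t)=\min\big\{L,\ a(t)+\lceil\log\max\{1,\|\bar x(t)-\bar x'(t)\|\}\rceil\big\}.$$
We bound the three terms of (13) in turn.

When $s(t)<L$, the vector $\bar x'(t)$ locates $x(t)$ within distance $C2^{s(t)}$. When $s(t)=L$, estimate $x(t)$ by zero. Lemma 1(ii) gives $H([x]_s\mid\bar x')\lesssim0$. Hence
$$I(\bar x;\bar x'\mid T_u)\gtrsim H([x]_s\mid T_u).$$

Both copies produce $\bar y_u$. Thus $|g(t)^{\mathsf T}(\bar x(t)-\bar x'(t))|\le C\xi(t)$, where $\xi(t)=\lceil1+\|g(t)\|\rceil$. Let $\mathsf R$ draw $g$ from $\nu$ independently of $(T_u,\bar x,\bar x')$. For fixed $(\xi_t)$, these inequalities have conditional $\mathsf R$-probability at most $\prod_tC\xi_t^24^{-(s(t)-a(t))}$. Lemmas 3 and 2(i) give
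$$I(\bar x,\bar x';g\mid T_u)\gtrsim|s-a|.$$

Finally,
$$I(\bar x;g\mid T_u)\le I(\bar x,W;g\mid T_u)\lesssim I(\bar x;g\mid J).$$
Substituting into (13) yields $H(\bar y_u\mid g,T_u)\gtrsim\rho_u-2I(\bar x;g\mid J)$. ∎

### D. Summing over the Users

By Lemma 1, $H(y_u\mid\bar y_u)\lesssim|a|$ and $H(\bar y_u\mid\bar x,G^u)\lesssim0$. Consequently,
$$I(W_u;y_u\mid\bar y_u,G^u,T_{u-1})\lesssim|a|-H(y_u\mid\bar x,G^u,J).$$
Combining this with Lemmas 2(iv), 5 and 6, we obtain
$$(1-\epsilon_n)nR_u\lesssim\rho_{u-1}-\rho_u+I(\bar x;G^u\mid J)+\Big(1+\frac1q\Big)I(\tilde x;G^u\mid J). \tag{14}$$

Sum (14) over $u$, and apply Lemma 2(iii) and (6):
$$(1-\epsilon_n)\,n\sum_uR_u\lesssim(1+c)|L-a|+\Big(1+\frac1q\Big)\big(c|L|+M|a|\big).$$
Since $c=2q-1$ and $|L-a|+|a|=|L|$, the right side is at most
$$\Big(\max\Big\{2q,\ M+\frac Mq\Big\}+2q+1-\frac1q\Big)|L|. \tag{15}$$

For $M=q=1$ the coefficient is 4. For $M\ge2$, our choice of $q$ gives $M/q\le\sqrt{2M}$ and $2q\le\sqrt{2M}+2$. The coefficient is then at most $M+2\sqrt{2M}+3$. Divide by $n$ and let $n\to\infty$. ∎

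## Appendix B: Proof of Theorem 2

Let $k=\lceil\sqrt{\mu MK}\,\rceil$. If $k\ge K$, the theorem follows from $H(y_u)\lesssim|L|$ and Lemma 2(iv). Assume therefore that $k<K$. Then $K>\mu M$, and so $k\ge\mu M\ge2M$.

Let $T$ consist of $\Pi$ and some of the messages. Define
$$\rho(T)=\inf_s\big\{H([x]_s\mid G,T)+k|s|\big\},$$
over profiles on all extensions. For every set $U$ of at most $k$ users, Lemma 1 gives
$$H(y_U\mid G,T)\lesssim\rho(T)\lesssim k|L|. \tag{16}$$

**Lemma 7.** If $U$ has exactly $k$ users, then $H(y_U\mid G,T)\gtrsim\rho(T)-\mu M|L|$.

*Proof.* Let $W'$ be a conditionally independent copy of $W$ given $(y_U,G,T)$. Let $x'$ be the input produced by $(W',G,\Pi)$, and put $\Delta_h=x_h-x_h'$. Let $F_h(t)$ be the $k\times M$ channel matrix from helper $h$ to $U$. Almost surely,
$$\Big\|\sum_hF_h(t)\Delta_h(t)\Big\|\le C\quad\text{for all }t. \tag{17}$$

For every set $B$ of helpers we have $I(W;G_B\mid G_{B^c},T)\lesssim0$. The identity used in (13) therefore gives
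$$H(y_U\mid G,T)\gtrsim I(W;W'\mid G_{B^c},T)+I(W,W';G_B\mid G_{B^c},T). \tag{18}$$

Let $e_h(t)$ be $\lceil\log\|\Delta_h(t)\|\rceil$ clipped to $[0,L]$. Put $r=\lfloor k/M\rfloor$. Let $s(t)$ be the $(r+1)$th largest of $e_1(t),\dots,e_N(t)$, with $s=0$ if $N\le r$.

*The first term of (18).* Suppose $s(t)<L$. All but at most $r$ helpers then satisfy $\|\Delta_h(t)\|\le2^{s(t)}$. The exceptional helpers have at most $k$ antennas in total, so their channel matrix to $U$ has smallest singular value at least $1/\gamma(t)$. By (17),
$$\|x(t)-x'(t)\|\le C\gamma(t)^22^{s(t)}.$$
Estimating by zero when $s(t)=L$, Lemma 1(ii) gives $H([x_{B^c}]_s\mid x'_{B^c})\lesssim0$.

Given $(G_{B^c},T)$, the inputs $x_{B^c}$ and $x'_{B^c}$ are functions of $W$ and $W'$, respectively. Hence
$$I(W;W'\mid G_{B^c},T)\gtrsim H([x_{B^c}]_s\mid G,T). \tag{19}$$

*The second term of (18).* Let $\mathsf R$ keep the law of $T'=(W,W',\Pi,G_{B^c},e_1,\dots,e_N)$ and draw $G_B$ independently from $\nu$. By Lemma 2(i),
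$$D(\mathsf P\|\mathsf R)\lesssim I(W,W';G_B\mid G_{B^c},T).$$
Let $\mathcal E$ be the event that (17) holds and that each $e_h$ is the clipped logarithm defined above. Fix a value $(\gamma_t)$ of the sequence $\gamma$.

Reveal the channels $G_h$, $h\in B$, in decreasing order of $h$. Put
$$m_h(t)=\max\{e_i(t):i\in B,\ i\le h\},$$
with the empty maximum equal to zero. By (2), the vector
$$v=\sum_{i\notin B\ \text{or}\ i>h}F_i\Delta_i$$
is known before $G_h$ is revealed.

Consider a time with $m_h>m_{h-1}$. On $\mathcal E\cap\{\gamma(t)=\gamma_t\ \forall t\}$,
$$\|F_h\Delta_h+v\|\le C\gamma_t2^{m_{h-1}},\qquad\|F_h\Delta_h\|\ge2^{m_h-1}/\gamma_t.$$
If $2^{m_h-m_{h-1}}\ge4C\gamma_t^2$, it follows that $v\ne0$. It also follows that the angle between $v$ and the column space of $F_h$ has sine at most $4C\gamma_t^22^{m_{h-1}-m_h}$.

Under $\nu$ these column spaces are uniformly distributed and independent over $t$. The squared sine therefore has the $\mathrm{Beta}(k-M,M)$ law. After enlarging $C$, the probability at this time is at most
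$$C\gamma_t^{\,C}\,4^{-(k-M)(m_h-m_{h-1})}.$$
At all other times this bound holds trivially.

Multiplying over $t$ and $h$, the exponents telescope. Lemma 3 gives
$$I(W,W';G_B\mid G_{B^c},T)\gtrsim(k-M)\Big|\max_{h\in B}e_h\Big|. \tag{20}$$

*Averaging over $B$.* Include each helper in $B$ independently with probability $p=(M/k)\ln(k/M)$. By Shearer's inequality, or directly by the chain rule, the average of the right side of (19) is at least $(1-p)H([x]_s\mid G,T)$.

Whenever $s(t)>0$, at least $r+1>k/M$ helpers have $e_h(t)\ge s(t)$. The set $B$ misses all of them with probability at most $e^{-pk/M}=M/k$. The average of the right side of (20) is thus at least $(k-2M)|s|$.

Put $\theta=\mu M/k\le1$. Both $p$ and $2M/k$ are at most $\theta$, so (18) yields
$$H(y_U\mid G,T)\gtrsim(1-\theta)\big(H([x]_s\mid G,T)+k|s|\big)\ge(1-\theta)\rho(T).$$
By (16), $\theta\rho(T)\lesssim\mu M|L|$. ∎

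Partition the users into consecutive groups $U_1,\dots,U_m$ of size $k$, the last possibly smaller. Let $T_i$ consist of $\Pi$ and the messages of the first $i$ groups. Lemma 2(iv) and the chain rule give
$$(1-\epsilon_n)\,n\sum_uR_u\lesssim\sum_{i=1}^m\big[H(y_{U_i}\mid G,T_{i-1})-H(y_{U_i}\mid G,T_i)\big].$$

Apply (16) to each first term and Lemma 7 to each second term with $i<m$. Drop the last subtracted entropy. The sum telescopes, leaving
$$(1-\epsilon_n)\,n\sum_uR_u\lesssim\rho(T_0)+(m-1)\mu M|L|\lesssim\Big(k+\frac{\mu MK}{k}\Big)|L|.$$
The coefficient is at most $2\sqrt{\mu MK}+1$. Divide by $n$ and let $n\to\infty$. ∎
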